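# Loss of rhythm in weakly heterogeneous inhibitory integrate-and-fire networks with fast-rising synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much heterogeneity a collective rhythm can survive in an all-to-all network of leaky integrate-and-fire neurons with suprathreshold applied currents. The inhibition is current-based, includes self-inhibition, rises in a short time $\tau$ and decays exponentially. Its strength is fixed but arbitrary. For $N$ neurons with currents evenly spaced over a range $\Delta$, we prove that from almost every initial state the long-time mean-square deviation of the synaptic field from its asynchronous value is at most $C[(\tau/\Delta+1/N)^{1/3}+\Delta^2+1/(N\tau)]$. No periodicity or locking is assumed. Conversely, near synchrony persists on an open set of initial states when $\Delta$ is a small multiple of $\tau$. In large, weakly heterogeneous networks, macroscopic rhythms therefore disappear at a spread of order $\tau$. For an infinite network with continuously distributed initial voltages, and with the product of coupling strength and $\Delta$ below a constant, the bound improves to $C(\tau/\Delta)^{1/3}$ and allows transmission delays. With no rise time and no delay the deviation is then zero.

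## I. Introduction

Networks of inhibitory interneurons can generate coherent oscillations by themselves, and this mechanism is thought to underlie some gamma rhythms [1,2]. In simulations the mechanism is delicate. Differences of a few percent between the neurons can abolish the oscillation [2,3]. Here we ask how much heterogeneity an inhibitory rhythm of any kind can survive. We answer the question, up to constant factors, for weakly heterogeneous integrate-and-fire networks with fast-rising synapses.

Most analytical work on this question is local. For identical neurons, the stability of synchrony under inhibition depends on the rise time or delay of the synapse [4,5]. Chow [6] extended the analysis to heterogeneous applied currents. He found conditions under which phase-locked states persist, described the asynchrony, harmonic locking and suppression that replace them, and called for local stability analysis to be combined with a global one. Other work linearizes about the asynchronous state [7] and computes the disorder that stabilizes it [8].

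Neither approach decides whether a rhythm is present. When one locked state disappears, the network may move to a clustered, partially locked or irregular oscillation, and such oscillations are seen in heterogeneous inhibitory networks [3,9,10]. Simulations with pulsatile synapses suggest that delay offsets heterogeneity, and they show no collective oscillation without delay [11].

The global results that we know concern other situations. They treat instantaneous pulses between identical oscillators [12,13,14] or identical noisy neurons [15], instantaneous excitation between similar nonleaky neurons [16], and convergence to periodic spike sequences under instantaneous inhibition [17]. For quadratic integrate-and-fire neurons with Lorentzian currents there is an exact reduction, in which heterogeneity also removes the oscillations [18]. No such reduction is known for leaky neurons.

We bound the amplitude of the synaptic field along almost every trajectory. For large $N$ and weak heterogeneity, a macroscopic rhythm requires that a nonvanishing fraction of the neurons have applied currents within a distance of order $\tau$ of one another, where $\tau$ is the rise time in membrane units. We also show that a spread which is a small multiple of $\tau$ does support a rhythm. The tolerance to evenly spread heterogeneity is thus of order $\tau$, at every fixed coupling strength.

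The proof has three steps. First, a neuron that fires while the inhibitory potential is growing expands phase-space volume, and a typical trajectory cannot sustain such expansion. Second, if the synapse rose instantly, any fluctuation of the field would force sustained expansion. A finite rise time changes this only through spikes that fall within a time of order $\tau$ of each other. Third, heterogeneity makes these coincidences rare, whatever the field does. The expansion factor of a driven integrate-and-fire neuron is known [19], as is the monotonicity that keeps it from being chaotic [20]. The third step uses the counting idea of Corrádi's lemma [21].

Section II introduces the model and Sec. III states the results. In Sec. IV we study the firing times and their coincidences, and in Sec. V the expansion of volume. Section VI proves the amplitude bounds and Sec. VII constructs the nearly synchronous rhythm. We conclude in Sec. VIII.

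## II. Model

The neurons are labeled by the points $i$ of a probability space with measure $\mu$. Their potentials obey
$$\dot v_i=I_i-v_i-g\,s(t). \tag{2.1}$$
When $v_i$ reaches 1, the neuron fires and $v_i$ is reset to 0. All variables are taken to be right continuous. With firing times $t^i_l$, the synaptic field $s$ is given by
$$\rho_i=\sum_l\delta(t-t^i_l),\qquad \rho=\int\rho_i\,d\mu(i),\qquad r=\kappa*\rho+r^0,\qquad \dot s=\beta(r-s). \tag{2.2}$$
Here $\beta$ is the synaptic decay rate. The onset of the synapse is described by a probability measure $\kappa$ on $[0,\infty)$ with mean at most $\tau$. The integrable function $r^0\ge0$ is the input already in transit at $t=0$, and $s(0)\ge0$. We consider two cases.

*Finite network.* The measure $\mu$ is uniform on $\{1,\dots,N\}$, the onset is $\kappa=\tau^{-1}e^{-t/\tau}dt$, and $r^0=r(0)e^{-t/\tau}$. Each spike then produces a current proportional to $e^{-\beta t}-e^{-t/\tau}$. This is the integrate-and-fire model of [6] with nonsaturating synapses and self-inhibition. The state is $(v_1,\dots,v_N,s,r)\in(-\infty,1)^N\times(0,\infty)^2$, and "almost every" refers to Lebesgue measure.

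*Infinite network.* A neuron is labeled by its current and initial potential, $i=(I,v(0))\in[I_0,I_0+\Delta]\times[0,1)$. We assume that the conditional law of $v(0)$ given $I$ has a density. The onset $\kappa$ is arbitrary, so it may include a delay. A solution is a continuous $s$ for which (2.1) and (2.2) hold. Solutions exist (Appendix A), and our result applies to all of them.

Fix $1<I_-<I_+$, $\beta>0$ and any $g_0>0$, and put $\ell=1/I_+$. We assume
$$I_i\in[I_0,I_0+\Delta]\subset[I_-,I_+],\qquad 0<g\le g_0,\qquad 0<\tau\le \ell/4. \tag{2.3}$$
Outside Sec. VII, the letters $c$ and $C$ denote positive constants that depend only on $I_\pm$, $\beta$ and $g_0$.

A neuron with constant net input $1+y>1$ fires with period
$$f(y)=\ln(1+1/y).$$
Let $R(y)=1/f(y)$ for $y>0$ and $R(y)=0$ otherwise. The asynchronous field $s_*$ is the unique solution of
$$s_*=\int R(I_i-1-gs_*)\,d\mu(i). \tag{2.4}$$
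We measure the amplitude of the rhythm by
$$A=\|s-s_*\|,\qquad\text{where}\quad \|F\|^2=\limsup_{t\to\infty}\frac1t\int_0^tF^2. \tag{2.5}$$
The concentration of the applied currents on the scale $\tau$ is
$$Q=\sup_x\ \mu\{i:\ x\le I_i\le x+\tau\}. \tag{2.6}$$
Covering $[I_-,I_+]$ by intervals of length $\tau$ shows that $\tau\le CQ$.

## III. Conditions for a Rhythm

**Theorem 1.** *In the finite network under (2.3), almost every initial state satisfies*
$$A^2\le C\Big(Q^{1/3}+\Delta^2+\frac1{gN\tau}\Big). \tag{3.1}$$

**Theorem 2.** *There is $\epsilon_1>0$, depending only on $I_\pm,\beta,g_0$, with the following property. If (2.3) holds and $g\Delta\le\epsilon_1$, then every solution of the infinite network satisfies*
$$A^2\le C\,Q^{1/3}. \tag{3.2}$$
*If in addition the onset is instantaneous, $\kappa=\delta(t)$, then $A=0$ regardless of $Q$.*

The condition $g\Delta\le\epsilon_1$ covers weak heterogeneity at any coupling strength, and broad heterogeneity at weak coupling. For uniformly distributed currents, $Q\le\tau/\Delta$. The next theorem shows that $\tau$ is the correct scale.

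**Theorem 3.** *Fix $I_0>1$, $g>0$ and $\beta>0$. There are $c_1,\tau_1,A_1>0$, independent of $N$, such that the following holds for the finite network. If $\tau\le\tau_1$ and all currents lie in $[I_0,I_0+c_1\tau]$, then on a nonempty open set of initial states the neurons fire forever in volleys of duration at most $\tau$, each once per volley, and $A\ge A_1$.*

**Corollary 1.** *Fix $I_0>1$, $g>0$ and $\beta>0$, and let $I_i=I_0+\Delta(i-1)/(N-1)$.*

*(i) If $\tau\le\tau_1$ and $\Delta\le c_1\tau$, then $A\ge A_1$ on a nonempty open set of initial states.*

*(ii) For each $A_0>0$ there are $K,\Delta_0>0$ such that $A<A_0$ for almost every initial state whenever $K\tau\le\Delta\le\Delta_0$ and $N\ge K/\tau$.*

*Proof:* Part (i) is Theorem 3. Part (ii) follows from Theorem 1, since $Q\le\tau/\Delta+1/N$. $\Box$

## IV. Firing Times

### A. Interspike intervals

Since $\dot v_i\le I_+$ whenever $v_i\ge0$, the spikes of one neuron are at least $\ell$ apart. Hence for every interval $J$,
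$$\rho_i(J)\le1+|J|/\ell. \tag{4.1}$$
It follows that the spikes contribute at most $\beta/(1-e^{-\beta\ell})\le\beta+I_+$ to $s$. Define the postsynaptic potential $w$ by
$$\dot w=s-w,\qquad w(0)=0.$$
Then $s$ and $w$ lie in $[0,M]$ at all late times, where $M=\beta+I_++1$. Also $s_*\le R(I_+-1)\le I_+\le M$.

As in the spike response method [5,6], we separate the effect of a neuron's own resets from that of the synapses. Put
$$y_i=I_i-gw-v_i,\qquad u_i=I_i-1-gw .$$
Then $\dot y_i=-y_i+\rho_i$ and $y_i>\max(0,u_i)$. The neuron fires when $y_i$ has decayed to $u_i$. At a spike $\ln y_i$ jumps by $f(u_i)$, so
$$\sum_{t^i_l\le t}f\big(u_i(t^i_l)\big)=t+\ln y_i(t)-\ln y_i(0). \tag{4.2}$$

**Lemma 1.** *There are $\epsilon_0,\gamma>0$, depending only on $I_\pm,\beta,g_0$, such that the following holds if $g\Delta\le\epsilon_0$. We have $I_0-1-gs_*\ge\gamma$, and there is a time $t_0$ such that*
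$$s,w\in[0,M],\qquad \gamma\le y_i\le I_+\qquad\text{for all } i \text{ and all } t\ge t_0 .$$
*In the finite network, $t_0$ can be chosen uniformly on bounded sets of initial states.*

*Proof:* The variable $y_i$ decays until the first spike and is at most $I_+$ from then on, which gives the upper bound. Let $b=I_--1$. Choose $\eta\in(0,b/2)$ so small that $L=\ln(1/(2\eta))$ satisfies
$$bL/2>g_0(3+M+M/\beta). \tag{4.3}$$
Put $\epsilon_0=\eta b/(2M)$ and $\gamma=\eta e^{-L}$. If $gM\le b/2$, then $y_i>u_i\ge b/2$ at late times and $I_0-1-gs_*\ge b/2$, so we are done. Otherwise $\Delta<\eta$.

Suppose that $I_0-1-gw<\eta$ throughout a late interval $J$ of length $L$. Then $u_i<2\eta$ on $J$. Since $y_i>1$ just after a spike, no neuron fires twice in $J$. By (4.1), $(\kappa*\rho)(J)\le2+\tau/\ell$, so $r(J)\le3$ if $J$ is late enough. Integrating $w=r-\dot s/\beta-\dot w$ gives $\int_Jw\le3+M+M/\beta$. But $gw>b/2$ on $J$, and this contradicts (4.3).

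Every late interval of length $L$ therefore contains a time at which $y_i>\eta$ for all $i$. Hence $y_i\ge\gamma$ at late times.

Finally, if $I_0-1-gs_*<\eta$, then $gs_*>b/2$ and $s_*\le R(2\eta)\le1/L$. This also contradicts (4.3). $\Box$

In particular, after $t_0$ every interval longer than $\ln(I_+/\gamma)$ contains a spike of every neuron, and $u_i\ge\gamma$ at each spike.

### B. Coincident firing

The next two lemmas use only the fact that all neurons receive the same input $s\ge0$. Let $C_0=2I_+/(1-e^{-\ell/2})$.

**Lemma 2.** *Let $I_i-I_j>C_0\tau$. Suppose that $i$ fires at time $a$, and that $j$ fires at consecutive times $b<b'$ with $b\ge a-\tau$. Then $i$ fires in $(a,b'-\tau]$.*

*Proof:* Suppose not, and let $t_*=\max(a,b)$. We first show that $v_i(t_*)-v_j(t_*)\ge-I_+\tau$. If $a\ge b$, then $v_i(t_*)=0$ and $v_j(t_*)\le I_+\tau$. If $a<b$, then $d=v_j-v_i$ is less than 1 at time $a$. On $(a,b)$ it obeys $\dot d\le-d$ and jumps only downward. Thus $d(b^-)<1$, and so $v_i(b)>0=v_j(b)$.

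Neither neuron fires in $(t_*,b'-\tau]$, and this interval has length at least $\ell-2\tau\ge\ell/2$. At its right end,
$$v_i-v_j\ge-I_+\tau+(I_i-I_j)(1-e^{-\ell/2})>I_+\tau .$$
Neuron $j$ fires a time $\tau$ later, so $v_j(b'-\tau)\ge1-I_+\tau$. Hence $v_i(b'-\tau)>1$, which is impossible. $\Box$

Divide time into bins $B_k=[k\tau,(k+1)\tau)$. Let $E_k$ be the set of neurons that fire in $B_k$, and let $m_k=\mu(E_k)=\rho(B_k)$.

**Lemma 3.** $\displaystyle\ \limsup_{t\to\infty}\frac1t\sum_{k\tau\le t}m_k^2\le CQ^{1/3}.$

*Proof:* Suppose that $i,j\in E_k$ and $I_i-I_j>C_0\tau$. By repeated use of Lemma 2, the $n$th later spike of $i$ precedes the $n$th later spike of $j$ by at least $\tau$, for every $n\ge1$. These two spikes never share a bin.

Now take a block of consecutive bins of total length $L\ge1$, and two different bins $B_k,B_{k'}$ in it. Sort the neurons of $E_k\cap E_{k'}$ by the number of interspike intervals between their spikes in the two bins. There are at most $L/\ell$ classes. Within a class the currents differ by at most $C_0\tau$. Therefore
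$$\mu(E_k\cap E_{k'})\le (L/\ell)(C_0+1)Q .$$

Let $Y=\sum m_k^2$, with all sums taken over the block. By (4.1), $\sum m_k\le CL$. The Cauchy–Schwarz inequality gives
$$Y^2=\Big(\int\sum_k m_k\mathbf 1_{E_k}\,d\mu\Big)^2\le\sum_{k,k'}m_km_{k'}\,\mu(E_k\cap E_{k'})\le Y+CL^3Q .$$
Choose $L$ to be a multiple of $\tau$ in $[Q^{-1/3},Q^{-1/3}+\tau]$. Then $Y\le C$ in every block, and there are at most $Q^{1/3}$ blocks per unit time. $\Box$

## V. Expansion of Volume

Define
$$\Lambda_i(t)=\frac1t\sum_{t^i_l\le t}\Big[f\big(I_i-1-gs(t^i_l)\big)-f\big(I_i-1-gw(t^i_l)\big)\Big]. \tag{5.1}$$
The first argument of $f$ is the speed of $v_i$ at threshold, which is nonnegative, and we set $f(0)=\infty$. A term of (5.1) is positive exactly when the neuron fires with $\dot w>0$. Up to a vanishing error, $\Lambda_i$ is the finite-time Lyapunov exponent of neuron $i$ in the given field [19].

**Lemma 4.** *Let $g\Delta\le\epsilon_0$.*

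*(a) In the finite network, $\limsup_{t\to\infty}N^{-1}\sum_i\Lambda_i(t)\le C/(N\tau)$ for almost every initial state.*

*(b) In the infinite network, $\limsup_{t\to\infty}\Lambda_i(t)\le0$ for $\mu$-almost every $i$.*

*Proof:* We prove (a) in four steps. Let $\Phi_t$ be the time-$t$ map.

*The Jacobian.* Suppose that all spikes before time $t$ cross threshold with positive speed, that no two are simultaneous, and that none occurs at $t$. Then $\Phi_t$ is smooth near the initial state. Between spikes the vector field has divergence $-(N+\beta+1/\tau)$. A spike of neuron $i$ translates the hyperplane $v_i=1$ onto the hyperplane $v_i=0$. It therefore multiplies volume by the ratio of the normal speeds, $(I_i-gs)/(I_i-1-gs)$. Hence
$$\ln\det D\Phi_t=-(N+\beta+1/\tau)\,t+\sum_i\sum_{t^i_l\le t}f\big(I_i-1-gs(t^i_l)\big). \tag{5.2}$$

*Regular states.* Call an initial state regular if all its spikes are transversal, no two are simultaneous, and none occurs at an integer time. A state that is not regular has a first offending spike. Take a rational time $t$ just before it. Under the spike-free flow, the state at time $t$ then reaches one of the codimension-two sets $\{v_i=v_j=1\}$ or $\{v_i=1,\ gs=I_i-1\}$, or it reaches $\{v_i=1\}$ at an integer time. For each $t$, the states with this property form a null set. Since $\Phi_t$ is a local diffeomorphism at the initial state, almost every initial state is regular.

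*Counting preimages.* Strong inhibition can push a potential below the reset value, so $\Phi_t$ need not be injective. We show that the number of preimages grows at a rate independent of $N$.

Fix a regular state and take $t_0$ uniform near it. Choose an integer $t_1>t_0+\ln(I_+/\gamma)$, and a ball $U$ about the state on which $\Phi_{t_1}$ is injective. Choose $\epsilon>0$ so that
$$(1+\epsilon)e^{-\ell/\beta}<1-\epsilon, \tag{5.3}$$
and put $\lambda=\epsilon/(3g_0M)$. For an integer $n>t_1$, the *record* of a trajectory is the list of integer parts of $3gw(t_0+k\lambda)/\epsilon$ for $0\le k\le(n-t_0)/\lambda$. Since $|\dot w|\le M$, consecutive entries differ by at most one. There are thus at most $C3^{n/\lambda}$ records. Two trajectories with the same record satisfy $g|w-w'|\le\epsilon$ on $[t_0,n]$, where primes mark the second trajectory.

We claim that $\Phi_n$ is injective on the regular states in $U$ with a given record. Otherwise two such trajectories first agree at some time $t\in(t_1,n]$. By backward uniqueness of the spike-free flow, some neuron $i$ fires at $t$ in one trajectory and not in the other. We may assume that $v_i(t^-)=1$ and $v_i'(t^-)=0$. Let $a\in[t_0,t)$ be the last spike of $i$ before $t$ in the primed trajectory. Then
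$$y_i'(a)-y_i(a)\le1+\epsilon,\qquad y_i'(t^-)-y_i(t^-)\ge1-\epsilon .$$
On $(a,t)$ this difference decays at unit rate and jumps only downward, so
$$1-\epsilon\le(1+\epsilon)e^{-(t-a)}. \tag{5.4}$$
On the other hand, $v_i'$ vanishes at $a$ and at $t$. Rolle's theorem, applied to $e^xv_i'(x)$, gives a time in $(a,t)$ at which $gs'=I_i$. At time $t$ we have $gs'=gs\le I_i-1$. Because $\dot s'\ge-\beta s'$, it follows that
$$t-a\ge\beta^{-1}\ln\frac{I_i}{I_i-1}\ge\ell/\beta .$$
Now (5.4) contradicts (5.3), which proves the claim.

*Conclusion.* The sets $\Phi_n(U)$ lie in a bounded set that does not depend on $n$. By the claim and a change of variables, $\int_U\det D\Phi_n\le C_U3^{n/\lambda}$ with $C_U$ independent of $n$. Markov's inequality and the Borel–Cantelli lemma show that, almost everywhere in $U$, we have $\det D\Phi_n\le n^23^{n/\lambda}$ for all large $n$. With (5.2) this gives
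$$\limsup_{t\to\infty}\frac1{Nt}\sum_i\sum_{t^i_l\le t}f\big(I_i-1-gs(t^i_l)\big)\le1+\frac{\beta+1/\tau+(\ln3)/\lambda}{N}.$$
We have passed from integer to real times by using $f>0$. By (4.2) and Lemma 1, the same average with $w$ in place of $s$ tends to 1. Countably many balls $U$ cover the regular states, so (a) follows.

For (b), fix the solution $s$ and a current $I$. Apply the same argument to the one-dimensional map $v(0)\mapsto v(n)$. The logarithm of its derivative is $-n+\sum_{t_l\le n}f(I-1-gs(t_l))$. Between spikes $e^ty$ is constant, and a spike is tangential only if this constant is a critical value of the $C^1$ function $e^t(I-1-gw(t))$. By Sard's theorem, almost every $v(0)$ is again regular. The field is now fixed, so there is only one record. Hence $\limsup\Lambda_i\le0$ for Lebesgue-almost every $v(0)$. Since $v(0)$ has a conditional density, (b) follows. $\Box$

## VI. Loss of the Rhythm

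Throughout this section $g\Delta\le\epsilon_0$. We write
$$p=s-w=\dot w,\qquad z=w-s_*,\qquad \langle F\rangle=\frac1t\int_{t_0}^tF,\qquad \langle\rho F\rangle=\frac1t\int_{(t_0,t]}F\,d\rho,$$
and similarly with $r$ or $\rho_i$ in place of $\rho$. The symbol $o(1)$ refers to $t\to\infty$ along a fixed solution.

We first remove the singularity of $f$. Let $\tilde f=f$ on $[\gamma,\infty)$, and continue $\tilde f$ to the left by the second-order Taylor polynomial at $\gamma$. Since $f'''<0$, we have $\tilde f\le f$ on $[0,\infty)$. The function $\tilde f$ is decreasing and convex, and $\tilde f''$ is Lipschitz. Put
$$T_i(x)=\tilde f(I_i-1-gx),\qquad h_i(x)=T_i(x)/g,\qquad h(x)=\tilde f(I_0-1-gx)/g .$$
On $[0,M]$ we have $\ell\le T_i\le C$, the derivatives $h_i'$ and $h'$ lie between $c$ and $C$, and $h$ is convex. Because $u_i\ge\gamma$ at all spikes after $t_0$, every neuron with transversal spikes satisfies
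$$\langle\rho_i[h_i(s)-h_i(w)]\rangle\le\Lambda_i(t)/g+o(1). \tag{6.1}$$

### A. The synaptic time course

The first lemma shows that the average in (6.1) has a definite sign when it is weighted by the arrival rate $r$.

**Lemma 5.** *Up to terms that are $o(1)$,*
$$\langle r[h(s)-h(w)]\rangle\ge c\langle p^2\rangle,\qquad \langle r|p|\rangle\le C\langle|p|\rangle,\qquad \langle r(p^2+z^2)\rangle\le C\langle p^2+z^2\rangle .$$

*Proof:* The field $s$ is continuous and locally of bounded variation, so the chain rule holds. Derivatives of bounded functions have average $o(1)$, and we omit such terms. We have $r=s+\dot s/\beta$. The term $\dot s\,h(s)$ is a derivative, and integration by parts gives $-\langle\dot s\,h(w)\rangle=\langle s\,h'(w)p\rangle$. Since $s\ge0$ and $h$ is convex, $s[h(s)-h(w)]\ge s\,h'(w)p$. Finally $s=w+p$, and $w\,h'(w)p$ is a derivative. Thus
$$\langle r[h(s)-h(w)]\rangle\ge(1+1/\beta)\langle h'(w)p^2\rangle .$$

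For the other two bounds, write $r=(s+p/\beta)+\dot p/\beta$. The first part is bounded. The terms $\dot p|p|$ and $\dot pp^2$ are derivatives, and $\langle\dot pz^2\rangle=-2\langle zp^2\rangle\le2M\langle p^2\rangle$. $\Box$

The cost of replacing $r$ by the firing rate $\rho$ is controlled by coincident firing.

**Lemma 6.** *Let $G(t)=\Gamma(s(t),w(t))$, where $\Gamma$ is bounded by $K$ and has Lipschitz constant $K$ on $[0,M]^2$. Then*
$$|\langle rG\rangle-\langle\rho G\rangle|\le CKQ^{1/3}+o(1).$$
*If $\kappa=\delta(t)$, the left side is $o(1)$.*

*Proof:* The integrable term $r^0$ contributes $o(1)$, which proves the last statement. In general,
$$\int_{(t_0,t]}G\,d(\kappa*\rho)=\int\kappa(dx)\int_{(t_0-x,\,t-x]}G(a+x)\,\rho(da).$$
By (4.1), the end intervals $(t_0-x,t_0]$ and $(t-x,t]$ each have mass at most $1+x/\ell$. They contribute $o(1)$ to the difference of the averages. For $t_0<a\le t-x$, Eq. (2.2) gives
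$$|G(a+x)-G(a)|\le CK\big[x+r\big((a,a+x]\big)\big].$$
The term $x$ contributes at most $CK\tau+o(1)$, and $\tau\le CQ^{1/3}$. The part $r^0$ of $r$ again contributes $o(1)$, by (4.1). What remains is $CK/t$ times
$$\iint\kappa(dx)\,\kappa(dx')\int_{(t_0,\,t-x]}\rho(da)\,\rho\big((a-x',a-x'+x]\big). \tag{6.2}$$

For $a\in B_k$, the last interval is covered by bins $B_{k+j}$, where $j$ runs over a set of at most $3+x/\tau$ integers that depends only on $x$ and $x'$. Only spikes up to time $t$ enter. For each $j$, the sum of $m_km_{k+j}$ over the bins involved is at most $\sum_{k\tau\le t}m_k^2$. Since $\kappa$ has mean at most $\tau$, (6.2) is at most $4\sum_{k\tau\le t}m_k^2$. Lemma 3 completes the proof. $\Box$

### B. Slow fluctuations

Lemma 5 controls only $\dot w$. We must also rule out a slow drift of $w$ away from $s_*$.

**Lemma 7.** $\|z\|\le C\|p\|$.

*Proof:* Extend $\rho,r,s,w,p$ by zero to negative times. For bounded $F$ and a finite signed measure $K$ of total variation $|K|$, we have $\|K*F\|\le|K|\,\|F\|$. This follows from the Cauchy–Schwarz inequality and dominated convergence. In particular,
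$$W(t)=\int\frac{|p(x)|\,dx}{(1+|t-x|)^2}\qquad\text{satisfies}\qquad\|W\|\le2\|p\|.$$

Let $T_+$ bound all the $T_i$ on $[0,M]$. Choose a real Schwartz function $\varphi$ with $\int\varphi=1$ whose Fourier transform vanishes at frequencies of modulus at least $1/T_+$, measured in cycles per unit time. Poisson summation gives
$$\sum_{n\in\mathbb Z}\varphi(x-nT)=1/T\qquad\text{for all } x \text{ and all } 0<T\le T_+ . \tag{6.3}$$

Fix a neuron $i$ and a late time $t$, and let $T=T_i(w(t))$. Number the spikes of $i$ after $t_0$ as $\theta_n$, $n\ge-n_0$, with $\theta_0$ the first spike after $t$. By Lemma 1, $|\theta_n-t|\le C(1+|n|)$, and $n_0\to\infty$ with $t$, uniformly in $i$. From the dynamics of $y_i$,
$$\theta_{n+1}-\theta_n=T_i(w(\theta_n))+\ln\frac{u_i(\theta_n)}{u_i(\theta_{n+1})}.$$
Since $u_i\ge\gamma$ at these spikes,
$$|\theta_n-\theta_0-nT|\le C|n|\int_{|x-t|\le C(1+|n|)}|p(x)|\,dx .$$
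The interspike intervals and $T$ are all at least $\ell$. Hence $|\varphi'|\le C(1+|n|)^{-4}$ between the points $t-\theta_n$ and $t-\theta_0-nT$. We sum over $n$ and compare with (6.3). The terms with $n<-n_0$ and the spikes up to $t_0$ contribute $o(1)$, uniformly in $i$. Therefore
$$\big|\varphi*\rho_i(t)-1/T_i(w(t))\big|\le CW(t)+o(1).$$

Let $\bar R(x)=\int d\mu(i)/T_i(x)$. This function is Lipschitz and nonincreasing on $[0,\infty)$, and $\bar R(s_*)=s_*$ by Lemma 1. Averaging over the neurons gives $\|\varphi*\rho-\bar R(w)\|\le C\|p\|$. We also have $\varphi*r=\kappa*\varphi*\rho+o(1)$ and $\|\kappa*\bar R(w)-\bar R(w)\|\le C\tau\|p\|$. Consequently
$$\|\varphi*r-\bar R(w)\|\le C\|p\| .$$

On the other hand, $r=w+(1+1/\beta)p+\dot p/\beta$ for $t>0$, so
$$\varphi*r-w=(\varphi*w-w)+(1+1/\beta)\,\varphi*p+\varphi'*p/\beta+o(1).$$
Each of the first three terms is bounded in modulus by $CW$. Thus $\|w-\bar R(w)\|\le C\|p\|$. Since $\bar R$ is nonincreasing and fixes $s_*$, we have $|z|\le|w-\bar R(w)|$. $\Box$

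### C. The amplitude bounds

Lemma 7 gives $A\le\|p\|+\|z\|\le C\|p\|$, so it is enough to bound $\|p\|$. By Lemmas 5 and 6,
$$c\langle p^2\rangle\le\int\langle\rho_i[h(s)-h(w)]\rangle\,d\mu(i)+CQ^{1/3}+o(1). \tag{6.4}$$

*Proof of Theorem 1:* If $g\Delta>\epsilon_0$, then $\Delta>\epsilon_0/g_0$, and (3.1) follows from $A\le M$. Otherwise the lemmas above apply. Since $|h'-h_i'|\le C\Delta$ on $[0,M]$,
$$h(s)-h(w)\le h_i(s)-h_i(w)+C\Delta|p| .$$
Insert this in (6.4). We bound the terms containing $h_i$ by (6.1) and Lemma 4(a), and we bound $\langle\rho|p|\rangle$ by Lemmas 6 and 5. For almost every initial state this yields
$$\|p\|^2\le C\Big(\frac1{gN\tau}+\Delta\|p\|+Q^{1/3}\Big).$$
The middle term is absorbed by $C\Delta\|p\|\le\frac12\|p\|^2+\frac12C^2\Delta^2$. $\Box$

*Proof of Theorem 2:* Lemma 4(b) holds for each neuron separately, so we may weight the neurons. Let $c_i=h'(s_*)/h_i'(s_*)$, which is positive and bounded. The function $\tilde f''/\tilde f'$ is Lipschitz on the relevant range, so the derivative of $\ln(h_i'/h')$ is at most $Cg\Delta$ in modulus on $[0,M]$. Therefore
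$$|h'(x)-c_ih_i'(x)|\le Cg\Delta|x-s_*| .$$
Integrating from $w$ to $s$ gives
$$h(s)-h(w)\le c_i[h_i(s)-h_i(w)]+Cg\Delta\,(p^2+z^2).$$

The averages $\langle\rho_i[h_i(s)-h_i(w)]\rangle$ are uniformly bounded for large $t$, by (4.1). Hence (6.1), Lemma 4(b) and Fatou's lemma give
$$\int c_i\langle\rho_i[h_i(s)-h_i(w)]\rangle\,d\mu(i)\le o(1).$$
By Lemmas 6, 5 and 7,
$$\limsup_{t\to\infty}\langle\rho(p^2+z^2)\rangle\le C\|p\|^2+CQ^{1/3}.$$
Equation (6.4) now gives
$$\|p\|^2\le C_1g\Delta\,\|p\|^2+CQ^{1/3},$$
where $C_1$ depends only on $I_\pm,\beta,g_0$. Taking $\epsilon_1=\min(\epsilon_0,1/(2C_1))$ proves (3.2). Every term $Q^{1/3}$ came from Lemma 6. These terms are absent when $\kappa=\delta(t)$, and then $A=0$. $\Box$

**Remark 1.** A small amplitude also fixes the individual firing rates. By (4.2), $\langle\rho_iT_i(w)\rangle\to1$. The spacing of the spikes gives $\langle\rho_i|z|\rangle\le\langle|z|\rangle/\ell+\langle|p|\rangle+o(1)$, while $\|z\|\le A$ and $\|p\|\le2A$. Hence
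$$|\langle\rho_i\rangle-R(I_i-1-gs_*)|\le CA+o(1).$$
Two neurons can therefore share a firing rate only if their currents differ by at most $CA$. Under the hypotheses of Theorem 2, with a fixed atomless distribution of currents, the largest fraction of neurons with a common rate tends to zero with $\tau$.

## VII. Near Synchrony

We now prove Theorem 3. The mechanism is the familiar one [4,5,6]: a volley that is short compared with the rise time does not feel its own inhibition. Our task is to obtain a tolerance proportional to $\tau$, uniformly in $N$. In this section constants depend only on $I_0$, $g$ and $\beta$.

### A. One self-inhibited neuron

Consider a neuron that is reset at $t=0$ and receives the field $\sigma e^{-\beta t}$, with $\sigma>0$. Its potential is
$$V(t,\sigma)=\int_0^te^{x-t}\big(I_0-g\sigma e^{-\beta x}\big)\,dx .$$
The derivative of $e^t(V-1)$ changes sign at most once, from negative to positive. Hence $V$ equals 1 at exactly one time $T(\sigma)$, and its slope there is $\nu=I_0-1-g\sigma e^{-\beta T}>0$.

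With instantaneous onset, the field just after the next spike is
$$P(\sigma)=\beta+\sigma e^{-\beta T(\sigma)} .$$
This map is smooth and takes values in $[\beta,\beta+(I_0-1)/g]$, so it has a fixed point. From now on $\sigma$, $T$ and $\nu$ refer to that point, and $q=e^{-T}$, $q_\beta=e^{-\beta T}$. Maps of this type also arise for adapting neurons [22]. We verify directly the two inequalities that we need.

**Lemma 8.** $q(\nu+1)<\nu$ *and* $|P'(\sigma)|<1$.

*Proof:* The condition $V(T,\sigma)=1$ gives
$$\nu(1-q)=q+g\sigma q_\beta\int_0^Te^{-x}(e^{\beta x}-1)\,dx\ \ge\ q+g\sigma q_\beta\,\beta(1-q-Tq). \tag{7.1}$$
The right side exceeds $q$, which proves the first inequality.

Since $T'(\sigma)>0$, we have $P'(\sigma)<q_\beta<1$. Implicit differentiation gives
$$P'(\sigma)=\frac{qq_\beta(I_0-g\sigma)}{\nu}=\frac{qq_\beta\,[\nu+1-g\sigma(1-q_\beta)]}{\nu}.$$
To obtain $P'(\sigma)>-1$, it suffices to show that $\nu(1+qq_\beta)\ge g\sigma qq_\beta(1-q_\beta)$. From (7.1) and $T\le\sinh T$ we get $\nu\ge g\sigma qq_\beta\,\beta T/(1+q)$. Moreover,
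$$\beta T\,\frac{1+qq_\beta}{1+q}\ge\beta T\,\frac{1+q_\beta}{2}\ge1-q_\beta ,$$
where the last step is $\tanh(\beta T/2)\le\beta T/2$. $\Box$

### B. $N$ heterogeneous neurons

*Proof of Theorem 3:* Fix $\omega$ with $q(\nu+1)<\omega<\nu$. Let $\theta\in(0,1)$ be small, and take $c_1=\tau_1=\theta^2$. The constants below do not depend on $\theta$. Call a time $a$ *good* if
$$|s(a)+\beta-\sigma|\le\theta,\qquad r(a^-)\le1,\qquad v_i(a^-)\ge1-\omega\theta\tau\quad\text{for all } i .$$
The initial states for which time 0 is good contain a nonempty open set. We show that each good time is followed by a volley and then by another good time.

On $[a,a+\theta\tau]$ each neuron fires at most once, so $r\le1+1/\tau$. Since $\sigma-\beta=\sigma q_\beta$, it follows that $|s-\sigma q_\beta|\le C\theta$ on this interval. Every potential thus rises with speed at least $\nu-C\theta>\omega$, and every neuron does fire. After its reset, its speed is at most $\nu+1+C\theta$. At time $a+\theta\tau$ all potentials therefore lie in
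$$[0,\ (\nu+1+C\theta)\theta\tau]. \tag{7.2}$$

Let $a'$ be the first spike after $a+\theta\tau$, and put $\hat\sigma=s(a)+\beta$. In the absence of further spikes, $r$ has mass $1+O(\tau)$ on $[a,\infty)$ and is bounded by $C\tau^{-1}e^{-(t-a)/\tau}$. Hence, for $a+\theta\tau\le t<a'$,
$$|s(t)-\hat\sigma e^{-\beta(t-a)}|\le C\big(\tau+e^{-(t-a)/\tau}\big),\qquad |v_i(t)-V(t-a,\hat\sigma)|\le C\tau. \tag{7.3}$$
The function $V$ crosses 1 once and transversally, uniformly for $\hat\sigma$ near $\sigma$. Thus $a'-a=T(\hat\sigma)+O(\tau)$. For small $\theta$ it follows that $r(a'^-)\le1$. By Lemma 8, it also follows that
$$|s(a')+\beta-\sigma|\le|P(\hat\sigma)-\sigma|+C\tau\le|P'(\sigma)|\,\theta+C\theta^2\le\theta .$$

Between spikes, a difference $d=v_i-v_j$ obeys $\dot d=-d+I_i-I_j$. By (7.2) and $\Delta\le\theta^2\tau$, the spread of the potentials just before $a'$ is at most
$$[q(\nu+1)+C\theta]\,\theta\tau+\Delta\le\omega\theta\tau .$$
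The largest potential is then 1, so $a'$ is good.

By induction the network fires in volleys forever. Each cycle has length $T+O(\theta)$. By (7.3), on each cycle $s$ is within $O(\theta)$ of $\sigma e^{-\beta(t-a)}$ in $L^2$. For small $\theta$, its mean-square distance on the cycle from every constant is therefore bounded below by some $A_1^2>0$. In particular $A\ge A_1$. $\Box$

## VIII. Discussion and Conclusions

We have shown that in large, weakly heterogeneous inhibitory integrate-and-fire networks with fast-rising synapses, an even spread of currents destroys macroscopic rhythms when it exceeds a multiple of the rise time. The local theory shows that stable inhibitory synchrony needs a nonzero rise time and is easily broken by heterogeneity [4,6]. Theorems 1 and 2 join these two facts through the ratio $\tau/\Delta$, and extend them from one locked state to almost all trajectories. When the ratio is small, clustering, partial locking, harmonic locking and irregular collective motion cannot restore a large oscillation on any set of initial states of positive measure.

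The bounds concern the amplitude of the synaptic field. They do not exclude splay-like states or states with many small clusters, since these produce only a small oscillation. We have not optimized the constants, and we do not claim that the exponent $1/3$ is sharp.

The term $\Delta^2$ in Theorem 1 arises because total volume gives every neuron the same weight. We could remove this term only for the infinite network, where each neuron obeys its own volume inequality. The term $1/(gN\tau)$ comes mainly from the contraction of the fast synaptic variable, so Theorem 1 gives no information about small networks.

The case in which both the coupling and the heterogeneity are strong remains open. There some neurons are suppressed [6,11], and the expansion factors of different neurons are no longer close to proportional. Lemma 5 also depends on the linear membrane equation. Quadratic integrate-and-fire networks can oscillate with instantly rising inhibition [18], so the conclusion does not extend to all Type I neurons. For conductance-based models, one would first need to find out how much the spike-generating currents add to the effective onset time.

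## Appendix A: Existence of solutions for the infinite network

Let $M'=s(0)+\beta\int r^0+\beta+I_+$. Let $\mathcal W$ be the set of Lipschitz functions on $[0,\infty)$ with $w(0)=0$ and $0\le\dot w+w\le M'$ almost everywhere. This set is convex, and it is compact under locally uniform convergence.

Given $w\in\mathcal W$, drive each neuron with the field $\dot w+w$. Its $l$th spike occurs when $H_i(t)=e^tu_i(t)$ first reaches the level
$$Y_l=y_i(0)+\sum_{k<l}e^{t^i_k}.$$
For fixed $I$, both $Y_l$ and $t^i_l$ are strictly decreasing in $v(0)$ wherever they are finite. Hence $\rho$ has no atoms. Equation (2.2) then returns a continuous field $s\le M'$, and with it a new element of $\mathcal W$.

A first passage time depends continuously on the function and on the level, unless the level is a local maximum value of the function. There are only countably many such values. For each $I$, only countably many $v(0)$ are therefore exceptional. By dominated convergence, our map from $\mathcal W$ to itself is continuous. The Schauder–Tychonoff theorem gives a fixed point, which is a solution.
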